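\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rw}{rw}
\DeclareMathOperator{\ltw}{ltw}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\title{Minimal state dimensions for liftings in polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small the states can be when a polynomial optimization problem on a box is made sparse by lifting variables. We allow every lifting along a chain or a tree, including those with implicit equations and inequalities. Let $\rho$ be the rank of the off-diagonal block of the Hessian at a cut. Every lifting has a state of dimension at least $\rho$ at that cut. If the blocks have constant positive rank on the box, then one lifting attains this bound at all cuts, just as one tensor train attains the ranks of all unfoldings. For an arbitrary polynomial, dimension $2\rho+1$ is attainable at all cuts, whatever the degree and the number of variables. A loss is unavoidable: we give polynomials that need dimension at least $\frac32\rho-5$, although $\rho$ suffices near almost every point.
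\end{abstract}

\section{Introduction}

At a given relaxation order, the block sizes of the sparse moment-SOS (sums of squares) hierarchy are set by the cliques of the correlative sparsity graph \cite{Waki,Lasserre}. This graph depends on how the problem is written. Balada Gaggioli, Henrion and Korda \cite{BHK} showed that a dense problem becomes sparse if its objective has a composition structure
\begin{equation}\label{eq:comp}
s_1=F_1(x_1),\qquad s_i=F_i(s_{i-1},x_i)\in\R^{r_i},\qquad p(x)=s_n,
\end{equation}
and the states $s_i$ are added as variables. The cliques then have $r_{i-1}+r_i+1$ elements.

In that work the representation \eqref{eq:comp} is given. We ask how small the states can be made for a given polynomial, over all ways of introducing them. For tensor trains, where $F_i$ is linear in the state, the answer is classical. The smallest $r_i$ is the rank of the $i$-th unfolding of the coefficient tensor, and one representation attains all these ranks \cite{Oseledets}. The hierarchy, however, accepts much more than linear or polynomial recursions. A state may be defined implicitly, it may depend on later variables, and it may be selected by the minimization itself.

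\paragraph{Contribution}
For a set $S$ of indices, let $\rho(S)$ be the generic rank of the matrix $(\partial_i\partial_jp)_{i\in S,\,j\notin S}$. We fix a chain, or more generally a tree, and prove four results about the dimension $r$ of the state at a cut $S$.
\begin{enumerate}
\item Every lifting has $r\ge\rho(S)$ (Theorem~\ref{th:lower}).
\item If the Hessian blocks have constant positive rank on the box, then one lifting has $r=\rho(S)$ at all cuts (Theorem~\ref{th:exact}).
\item Every polynomial has a lifting with $r=2\rho(S)+1$ at all cuts (Theorem~\ref{th:upper}).
\item There are polynomials and cuts with $\rho(S)\le 2k+2$ for which every lifting has $r\ge 3k-2$ (Theorem~\ref{th:gap}).
\end{enumerate}
Thus the tensor train theorem has an exact nonlinear counterpart away from the points where the ranks drop. The worst-case asymptotic price of including these points is a factor between $3/2$ and $2$. The results concern numbers of variables. We do not bound the degree or the number of the constraints.

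Earlier liftings in polynomial optimization are tailored to a given structure, such as a canonical polyadic decomposition \cite{LRPOP} or a composition \cite{BHK}. The recent work \cite{Restoring} proves upper and lower bounds for liftings of coupling constraints by partial sums. Our lower bounds apply to all liftings.

The rank of the mixed Hessian is a known lower bound for communication with real messages. It is due to Abelson \cite{Abelson}; see \cite{Grigoriev,Blanc} for algebraic protocols and \cite{Chen} for a related bound on economic mechanisms. The first result extends this bound to states chosen by minimization, using a signature argument from optimal transport \cite{MPW}. For quadratic polynomials on a chain, the second result is close to the realization theory of time-varying linear systems \cite{DV}. Its local ingredient, Lemma~\ref{lem:rect}, is a form of the method of characteristics \cite[Ch.~21]{Hormander}. The main novelty lies in the third and fourth results, which are global.

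\paragraph{Outline}
Section~\ref{sec:def} defines liftings and gives examples. Section~\ref{sec:lower} proves the lower bound. Sections~\ref{sec:exact} and~\ref{sec:upper} contain the two constructions, and Section~\ref{sec:gap} the polynomials that need larger states. Section~\ref{sec:app} applies the results to treewidth, low-rank polynomials and variable orderings.

\paragraph{Notation}
Throughout, $n\ge2$ and $X=X_1\times\dots\times X_n$ is a product of compact intervals with nonempty interior. For $S\subset[n]=\{1,\dots,n\}$ we write $x=(u,v)$, with $u=x_S$ and $v=x_{S^c}$. The symbols $f_u$ and $f_{uv}$ denote a partial gradient and a block of the Hessian, so that $\rho(S)=\max_x\rank p_{uv}(x)$. A Nash function is an analytic semialgebraic function.

We use the following standard facts \cite{BCR}. A semialgebraic surjection has a semialgebraic section. A semialgebraic map on an open set is Nash, with locally constant rank, on a dense open semialgebraic subset. If all nonempty fibers of a semialgebraic map on an $n$-dimensional set have dimension at least $n-m$, then the closure of its image has dimension at most $m$.

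\section{Liftings}\label{sec:def}

A \emph{lifting} of $p$ on $X$ is a polynomial optimization problem in variables $(x,y)$, with objective $q$ and compact feasible set $K\subset X\times\R^N$, such that
\begin{equation}\label{eq:lift}
p(x)=\min\{q(x,y):(x,y)\in K\}\qquad\text{for every }x\in X.
\end{equation}
We require \eqref{eq:lift} at every point so that the lifting remains valid when local constraints $g_i(x_i)\ge0$ are added. The \emph{terms} of a lifting are its constraints and the monomials of $q$. Two variables are adjacent in the correlative sparsity graph if they occur in a common term.

Let $T$ be a rooted binary tree with leaves $1,\dots,n$. For a node $a$, let $S_a$ be the set of leaves below $a$, and put $\rho_a=\rho(S_a)$. In a \emph{lifting along $T$}, every inner node $a$ other than the root has a state $s_a\in\R^{r_a}$. We put $s_i=x_i$ at a leaf, and the root has no state. Inner nodes may also have private variables. The \emph{bag} of an inner node $a$ with children $b,b'$ consists of $s_a,s_b,s_{b'}$ and the private variables of $a$. Every term must involve the variables of one bag only. A chain is the case where the sets $S_a$ of the inner nodes are $\{1,\dots,i\}$.

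The bags have the running intersection property. After a redundant ball constraint is added to each bag, the sparse hierarchy therefore converges to $\min_Xp$ \cite{Lasserre}.

\begin{lemma}\label{lem:basic}
The condition that the variables of a bag lie in a compact semialgebraic set $C$ can be expressed by polynomial constraints, using one further bounded private variable.
\end{lemma}

\begin{proof}
By the finiteness theorem \cite[Thm.~2.7.2]{BCR}, $C=\bigcup_{j=1}^J\{g_{j,l}\ge0\text{ for all }l\}$ for finitely many polynomials $g_{j,l}$. Introduce a variable $\kappa$ and impose
\[
\prod_{j}(\kappa-j)=0,\qquad g_{j,l}\prod_{j'\ne j}(\kappa-j')^2\ge0\quad\text{for all }j,l.\qedhere
\]
\end{proof}

\subsection{Examples}

\subsubsection{Compositions and tensor trains}

The equations \eqref{eq:comp}, with objective $s_n$, form a lifting along a chain, in which $s_1$ and $s_n$ count as private variables. For $S=\{1,\dots,i\}$ we have $p(u,v)=G(s_i(u),v)$ for a polynomial $G$. The chain rule gives $\rho(S)\le r_i$.

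\subsubsection{A polynomial without a small composition}

Consider
\[
p(x)=\sum_{j=1}^n x_j\,(x_1+\dots+x_n)^j .
\]
Let $S\ne[n]$ and suppose that $p(u,v)=G(F(u),v)$, where $F$ has $r$ components. Then the polynomials $v\mapsto\partial_jp(0,v)$, $j\in S$, span a space of dimension at most $r$. Fix $i\notin S$, and set $x_i=t$ and all other variables to zero. These polynomials become $t^j+it^i$, which are linearly independent. Hence every composition \eqref{eq:comp}, in every ordering, has $r_i\ge i$ for all $i<n$.

Yet $p$ has a lifting along a chain with two-dimensional states $(\lambda_i,\mu_i)$. Its objective is $\sum_ix_i\lambda_i^i$, and its constraints are
\[
\mu_1=x_1,\qquad \mu_i=\mu_{i-1}+x_i,\qquad \lambda_i=\lambda_{i-1},\qquad \lambda_n=\mu_n .
\]
So the Hessian ranks, here at most $2$, give no upper bound for compositions. They will give one for liftings.

\section{A lower bound on the state dimension}\label{sec:lower}

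We say that \emph{$r$ variables separate $S$} in a lifting if its variables are covered by two sets $V_1\supset x_S$ and $V_2\supset x_{S^c}$, with $|V_1\cap V_2|=r$, such that every term involves only $V_1$ or only $V_2$. In a lifting along $T$, the state $s_a$ separates $S_a$.

\begin{lemma}\label{lem:exchange}
(a) If $r$ variables separate $S$ in a lifting of $p$, then there is a semialgebraic map $\sigma:X\to\R^r$ such that $f=p$ satisfies
\begin{equation}\label{eq:exchange}
\sigma(u,v)=\sigma(\tilde u,\tilde v)\quad\Longrightarrow\quad f(u,\tilde v)+f(\tilde u,v)\le f(u,v)+f(\tilde u,\tilde v).
\end{equation}
(b) Suppose that $f$ and $\sigma$ are smooth and satisfy \eqref{eq:exchange} near a point, and that $\sigma$ has constant rank near this point. Then $\xi^\top f_{uv}\eta\ge0$ for all $(\xi,\eta)\in\ker d\sigma$ at the point.
\end{lemma}

\begin{proof}
(a) Choose a minimizer $\zeta(x)\in K$ in \eqref{eq:lift} that is semialgebraic in $x$, and let $\sigma(x)$ consist of its coordinates in $V_1\cap V_2$. Suppose that $\sigma(x)=\sigma(\tilde x)$. Exchanging the $V_2$-coordinates of $\zeta(x)$ and $\zeta(\tilde x)$ gives two feasible points, which lie over $(u,\tilde v)$ and $(\tilde u,v)$. The sum of the two objective values is unchanged. Now \eqref{eq:lift} gives \eqref{eq:exchange}.

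(b) There is a curve $(\tilde u,\tilde v)=(u,v)+t(\xi,\eta)+o(t)$ in the fiber of $\sigma$. Along it, the right side of the inequality in \eqref{eq:exchange} minus the left side is $t^2\xi^\top f_{uv}\eta+o(t^2)$.
\end{proof}

\begin{theorem}\label{th:lower}
If $r$ variables separate $S$ in a lifting of $p$, then $r\ge\rho(S)$. In particular, every lifting along $T$ has $r_a\ge\rho_a$.
\end{theorem}

\begin{proof}
Take an interior point of $X$ near which $\sigma$ is smooth of constant rank and at which $p_{uv}$ has rank $\rho(S)$. The quadratic form $\xi^\top p_{uv}\eta$ on $\R^n$ has $\rho(S)$ negative eigenvalues. It is nonnegative on $\ker d\sigma$, which has codimension at most $r$.
\end{proof}

\section{Minimal liftings under constant rank}\label{sec:exact}

\subsection{Splitting one cut}

The following lemma underlies both of our constructions.

\begin{lemma}[Rectangle lemma]\label{lem:rect}
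Let $f(u,v)$ be analytic near the origin, with $f_{uv}$ of constant rank $\rho$. Write $u=(u',u'')$ and $v=(v',v'')$, where $u',v'\in\R^\rho$ and $f_{u'v'}(0)$ is invertible. If $u_0,u_1,v_0,v_1$ are small enough and
\[
f_{v'}(u_1,v_0)=f_{v'}(u_0,v_0),\qquad f_{u'}(u_0,v_1)=f_{u'}(u_0,v_0),
\]
then\[
f_v(u_1,v_1)=f_v(u_0,v_1),\qquad f(u_1,v_1)-f(u_0,v_1)=f(u_1,v_0)-f(u_0,v_0).
\]
\end{lemma}

\begin{proof}
The functions $(f_{v'},u'',v)$ are local coordinates. By the rank assumption, $f_{v''}$ does not depend on $u''$ in these coordinates. Thus $f_{v''}=\chi(v,f_{v'})$ for an analytic map $\chi(v,\eta)$. Differentiation gives
\begin{equation}\label{eq:chi}
f_{u'v''}=f_{u'v'}\chi_\eta^\top,\qquad f_{v'v''}=\chi_{v'}^\top+f_{v'v'}\chi_\eta^\top .
\end{equation}
The functions $(u,f_{u'},v'')$ are also local coordinates. Moving $v''$ along a segment, we obtain a curve $v(t)$ from $v_0$ to $v_1$, close to the origin, on which $f_{u'}(u_0,v(t))$ is constant.

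Put $\eta_j(t)=f_{v'}(u_j,v(t))$ for $j=0,1$. The first identity in \eqref{eq:chi} gives $\dot v'=-\chi_\eta(v,\eta_0)^\top\dot v''$. The second then gives
\[
\dot\eta_j=f_{v'v'}(u_j,v)\bigl[\chi_\eta(v,\eta_j)-\chi_\eta(v,\eta_0)\bigr]^\top\dot v''+\chi_{v'}(v,\eta_j)^\top\dot v'' .
\]
Hence $\|\dot\eta_1-\dot\eta_0\|\le C\|\eta_1-\eta_0\|$ for a constant $C$. Since $\eta_1=\eta_0$ initially, Gronwall's inequality shows that they agree along the whole curve. Applying $\chi$, we get $f_v(u_1,v(t))=f_v(u_0,v(t))$. Consequently $f(u_1,v(t))-f(u_0,v(t))$ is constant.
\end{proof}

For germs at the origin, we write $f(x)=\operatorname{locmin}_sL(x,s)$ if $L_s(0)=0$, $L_{ss}(0)\succ0$, and $f(x)$ is the value of $L(x,\cdot)$ at its unique critical point near $0$.

\begin{lemma}\label{lem:split}
Let $f(u,v)$ be a Nash germ with $f_{uv}$ of constant rank $\rho$. There are Nash germs $A,B$ such that
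\[
f(u,v)=\operatorname{locmin}_{s\in\R^\rho}\,[A(u,s)+B(v,s)].
\]
\end{lemma}

\begin{proof}
We may subtract functions of $u$ alone and of $v$ alone, and change $u$ and $v$ linearly. So we assume that $f=u'\cdot v'+O(3)$, where $O(3)$ stands for terms of order at least three. For $\alpha,\beta\in\R^\rho$, write $\bar\alpha=(\alpha,0)$ and $\bar\beta=(\beta,0)$. Define
\begin{align*}
B(v,s)&=\text{the critical value of }\ \alpha\mapsto f(\bar\alpha,v)-\tfrac12\|\alpha-s\|^2,\\
A(u,s)&=\text{the critical value of }\ \beta\mapsto f(u,\bar\beta)-B(\bar\beta,s),
\end{align*}
both at the critical point near $0$. These critical points are nondegenerate, so $A$ and $B$ are Nash, with
\[
B=s\cdot v'+\tfrac12\|v'\|^2+O(3),\qquad A=\tfrac12\|u'-s\|^2+O(3).
\]
In particular, $(A+B)_s(0)=0$ and $(A+B)_{ss}(0)=I$.

Given small $(u,v)$, the implicit function theorem provides small $\alpha,\beta$ with
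\[
f_{v'}(u,\bar\beta)=f_{v'}(\bar\alpha,\bar\beta),\qquad f_{u'}(\bar\alpha,v)=f_{u'}(\bar\alpha,\bar\beta).
\]
Put $s=\alpha-f_{u'}(\bar\alpha,\bar\beta)$. By the second equation, $\alpha$ is the critical point in the definitions of both $B(v,s)$ and $B(\bar\beta,s)$. Hence $B_{v'}(\bar\beta,s)=f_{v'}(\bar\alpha,\bar\beta)$. By the first equation, $\beta$ is then the critical point in the definition of $A(u,s)$. It follows that $B_s(v,s)=\alpha-s=-A_s(u,s)$, so $s$ is the critical point of $A+B$. Its value is
\[
f(u,\bar\beta)-f(\bar\alpha,\bar\beta)+f(\bar\alpha,v),
\]
which equals $f(u,v)$ by Lemma~\ref{lem:rect}.
\end{proof}

\subsection{Splitting all cuts}

\begin{theorem}\label{th:exact}
Suppose that, for every inner node $a$ of $T$ other than the root, the Hessian block at $S_a$ has rank $\rho_a\ge1$ at every point of $X$. Then $p$ has a lifting along $T$ with $r_a=\rho_a$ for all these nodes, and with two private variables per inner node.
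\end{theorem}

\begin{proof}
\textbf{Local construction.} Translate a given point of $X$ to the origin. We claim that there are Nash germs $L_a$ with
\begin{equation}\label{eq:local}
p(x)=\operatorname{locmin}_s\sum_{a\text{ inner}}L_a(s_a,s_b,s_{b'}),\qquad s_a\in\R^{\rho_a},
\end{equation}
where $s$ collects the states of the inner nodes. We prove this by induction on the number of inner nodes. We allow any Nash germ $f$ whose Hessian blocks at the inner nodes have constant rank, and we allow vector variables at the leaves. If the root is the only inner node, take $L_{\rm root}=f$.

Otherwise, choose an inner node $a$, other than the root, whose children are leaves. Let $u$ consist of their variables, and apply Lemma~\ref{lem:split}. Denote the critical point by $s=\psi(u,v)$. Then
\[
f_v(u,v)=B_v(v,\psi(u,v)),\qquad f_{vu}=B_{vs}\psi_u .
\]
The second identity shows that $\psi_u$ has rank $\rho_a$, so $(u,v)\mapsto(\psi,v)$ is a submersion.

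Now make $a$ a leaf with variable $s$. Each remaining cut has one side $v_R$ consisting of $v$-variables only. Its rank for $f$ is the rank of the derivative of $f_{v_R}$ with respect to the variables outside $v_R$, and likewise for $B$. By the first identity and the submersion property, these two ranks agree. As a submersion is open, the rank for $B$ is constant near the origin. We apply the induction hypothesis to $B$ and put $L_a=A$.

The Hessian of $\sum L_a$ in the states other than $s_a$ is positive definite by induction. Its Schur complement in the Hessian in all states is $(A+B)_{ss}\succ0$. This proves \eqref{eq:local}.

\textbf{Gluing.} By positive definiteness, \eqref{eq:local} is a true minimum when each state ranges over a small closed cube and $x$ ranges over a sufficiently small closed box. Cover $X$ by finitely many such boxes, indexed by $j$, and intersect them with $X$. Let $L_a^j$ be the corresponding functions and $N_a^j$ the cubes. At a leaf $i$, let $N_i^j$ be the $i$-th side of the $j$-th box. For each state, translate its coordinates so that the cubes $N_a^j$ are pairwise disjoint. This is possible because $\rho_a\ge1$.

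Give each inner node a private variable $y_a$. Require $(s_a,s_b,s_{b'},y_a)$ to lie in the union, over $j$, of the graphs of $L_a^j$ on $N_a^j\times N_b^j\times N_{b'}^j$. This set is compact and semialgebraic. Adjacent inner nodes share a state, so all nodes use the same $j$. The minimum of $\sum_ay_a$ for fixed $x$ is therefore $p(x)$. Lemma~\ref{lem:basic} finishes the proof.
\end{proof}

\begin{remark}
The ranks are constant for every quadratic polynomial. They are also constant for an arbitrary polynomial on any box that avoids a proper algebraic subset of $\R^n$. A cut with $\rho_a=0$ splits the problem into two independent problems.
\end{remark}

\section{Liftings of arbitrary polynomials}\label{sec:upper}

Near a point where a rank drops, the boxes in the previous proof may shrink, and finitely many of them need not suffice. We therefore use different states, namely linear subspaces that contain the vector of monomials. The conditions on such states are preserved under limits.

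Let $d$ bound the degree of $p$ in each variable, and put
\[
\phi_S(x_S)=\bigotimes_{i\in S}(1,x_i,\dots,x_i^d).
\]
Let $\mathbf p$ and $\mathbf 1$ be the coefficient vectors of the polynomials $p$ and $1$, so that $p(x)=\langle\mathbf p,\phi_{[n]}(x)\rangle$. We identify a linear subspace with its orthogonal projector. The subspaces of a Euclidean space then form a compact semialgebraic set.

\subsection{A small family of subspaces}

For nonempty $S$, put $J_S=(p,p_v)$. Let $\Omega\subset\R^n$ be the dense Zariski open set on which, for all $S$, both $p_{uv}$ and $\partial J_S/\partial u$ have maximal rank. For $x=(u,v)\in\Omega$, the set
\[
\Lambda_S(x)=\{u_1:(u_1,v)\in\Omega,\ J_S(u_1,v)=J_S(u,v)\}
\]
is an analytic submanifold of codimension at most $\rho(S)+1$.

Let $E_S(x)$ be the linear span of $\phi_S$ over the connected component of $\Lambda_S(x)$ that contains $u$. By the identity theorem, any nonempty open subset of this component gives the same span. In particular, a vector is orthogonal to $E_S(x)$ if and only if it is orthogonal to $\phi_S(u_1)$ for all $u_1\in\Lambda_S(x)$ close enough to $u$. This is a first-order condition, so the map $E_S$ is semialgebraic.

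\begin{lemma}\label{lem:family}
(a) The closure of $E_S(\Omega)$ has dimension at most $2\rho(S)+1$.

(b) If $S$ and $\tilde S$ are disjoint and $x\in\Omega$, then $E_S(x)\otimes E_{\tilde S}(x)\subset E_{S\cup\tilde S}(x)$.
\end{lemma}

\begin{proof}
Fix $x=(u,v)\in\Omega$ and an open neighborhood $U\times V\subset\Omega$ on which Lemma~\ref{lem:rect} applies. For $u_1\in U$ and $v_1\in V$, that lemma gives
\begin{equation}\label{eq:J}
\text{if }p_u(u,v_1)=p_u(u,v),\text{ then}\quad J_S(u_1,v)=J_S(u,v)\iff J_S(u_1,v_1)=J_S(u,v_1).
\end{equation}

(a) The set $N=\{v_1\in V:p_u(u,v_1)=p_u(u,v)\}$ is a manifold of codimension $\rho(S)$. By \eqref{eq:J}, $\Lambda_S(u,v_1)\cap U$ is the same set for all $v_1\in N$. Let $M$ be its connected component containing $u$. For $(u_1,v_1)\in M\times N$, the set $M$ is a connected open neighborhood of $u_1$ in $\Lambda_S(u_1,v_1)=\Lambda_S(u,v_1)$. Hence $E_S(u_1,v_1)$ is the span of $\phi_S(M)$. Thus $E_S$ is constant on $M\times N$, and every nonempty fiber of $E_S$ has dimension at least $n-2\rho(S)-1$.

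(b) Write $x=(u,\tilde u,w)$ with $\tilde u=x_{\tilde S}$. Take $u_1\in\Lambda_S(x)$ close to $u$ and $\tilde u_1\in\Lambda_{\tilde S}(x)$ close to $\tilde u$. Replacing $\tilde u$ by $\tilde u_1$ in $x$ does not change $p$, $p_u$ or $p_w$. So \eqref{eq:J} applies with $v_1=(\tilde u_1,w)$, and
\[
(p,p_w)(u_1,\tilde u_1,w)=(p,p_w)(u,\tilde u_1,w)=(p,p_w)(x).
\]
Therefore $(u_1,\tilde u_1)$ is a point of $\Lambda_{S\cup\tilde S}(x)$ close to $(u,\tilde u)$. It follows that $\phi_S(u_1)\otimes\phi_{\tilde S}(\tilde u_1)\in E_{S\cup\tilde S}(x)$. These products span $E_S(x)\otimes E_{\tilde S}(x)$.
\end{proof}

\subsection{The lifting}

\begin{theorem}\label{th:upper}
For every polynomial $p$ and every tree $T$, there is a lifting along $T$ with $r_a=2\rho_a+1$ at all inner nodes other than the root. It has two private variables at the root and one at every other inner node. Its objective equals $p(x)$ at every feasible point.
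\end{theorem}

\begin{proof}
Let $a$ be an inner node other than the root. The closure $\mathcal E_a$ of $E_{S_a}(\Omega)$ is a compact semialgebraic set of dimension at most $2\rho_a+1$. It is semialgebraically homeomorphic to a finite simplicial complex \cite[Thm.~9.2.1]{BCR}. Placing disjoint copies of the closed simplices in $\R^{2\rho_a+1}$, we obtain a compact semialgebraic set $Z_a$ and a continuous semialgebraic surjection $\pi_a:Z_a\to\mathcal E_a$. At a leaf $i$, let $Z_i=X_i$, and let $\pi_i(x_i)$ be the line spanned by $\phi_{\{i\}}(x_i)$.

We minimize a private variable $y$ of the root, subject to $|y|\le\max_X|p|$, to $s_a\in Z_a$, and to
\begin{align}
&\pi_b(s_b)\otimes\pi_{b'}(s_{b'})\subset\pi_a(s_a)&&\text{at each inner node $a$ other than the root},\label{eq:incl}\\
&\pi_b(s_b)\otimes\pi_{b'}(s_{b'})\perp\mathbf p-y\mathbf 1&&\text{at the root}.\label{eq:root}
\end{align}
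These are polynomial equations in the projectors and $y$. They therefore define a compact semialgebraic set in each bag, and Lemma~\ref{lem:basic} applies.

At a feasible point, \eqref{eq:incl} and induction from the leaves give $\phi_{S_a}(x_{S_a})\in\pi_a(s_a)$. Then \eqref{eq:root} gives $y=p(x)$.

It remains to find a feasible point over each $x\in X$. For $x\in X\cap\Omega$, choose the states so that $\pi_a(s_a)=E_{S_a}(x)$, and put $y=p(x)$. At the leaves we have $\pi_i(x_i)\subset E_{\{i\}}(x)$. Lemma~\ref{lem:family}(b) gives \eqref{eq:incl}. It also gives \eqref{eq:root}, because $E_{[n]}(x)$ is spanned by vectors $\phi_{[n]}(\tilde x)$ with $p(\tilde x)=p(x)$. So the projection of the compact feasible set contains a dense subset of $X$, and hence all of $X$.
\end{proof}

\section{Polynomials that need larger states}\label{sec:gap}

We now show that the constant rank assumption cannot be removed from Theorem~\ref{th:exact}.

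\subsection{A rational building block}

Let
\[
Q(\alpha_1,\alpha_2,\beta_1,\beta_2)=\tfrac12(\alpha_1^2+\alpha_2^2+\beta_1^2+\beta_2^2)+\alpha_1(\beta_1+\beta_2)+\alpha_2(\beta_1-\beta_2).
\]
For $u=(u_1,u_2,t)$ and $v=(v_1,v_2,z)$, with $t,z>0$, define
\[
h(u,v)=\frac{Q(zu_1,\,u_2,\,tv_1,\,v_2)}{tz}.
\]
We use the coordinates $(w,t,z)$, with $w\in\R^4$, given by the invertible substitution
\begin{equation}\label{eq:w}
u_1=tw_1+w_2,\quad u_2=tw_3+w_4,\quad v_1=-zw_1-w_3,\quad v_2=w_4-zw_2 .
\end{equation}

\begin{lemma}\label{lem:block}
The matrix $h_{uv}$ has rank $2$. On a tangent vector $(\xi,\eta)$ with coordinates $(\dot w,\dot t,\dot z)$,
\[
\xi^\top h_{uv}\eta=\frac1{tz}\,\omega(tz\dot w_1,\,z\dot w_2,\,t\dot w_3,\,\dot w_4),
\]
where $\omega$ is a fixed quadratic form of signature $(2,2)$ whose four diagonal coefficients equal $-1$.
\end{lemma}

\begin{proof}
Put $y=(tzw_1,zw_2,tw_3,w_4)$. The argument of $Q$ is
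\begin{equation}\label{eq:y}
(\alpha,\beta)=(y_1+y_2,\ y_3+y_4,\ -y_1-y_3,\ y_4-y_2).
\end{equation}
There $\nabla Q=(y_4-y_3,\,y_2-y_1,\,y_2+y_4,\,y_1-y_3)$ and $Q=y_2y_4-y_1y_3-y_1y_2-y_3y_4$. Hence
\begin{align*}
h_u&=\Bigl(\frac{w_4}t-w_3,\ \ \frac{w_2}t-w_1,\ \ w_1w_3-\frac{w_1w_4+w_2w_3}t-\frac{w_2w_4}{t^2}\Bigr),\\
h_v&=\Bigl(w_2+\frac{w_4}z,\ \ w_1-\frac{w_3}z,\ \ w_1w_2+\frac{w_1w_4-w_2w_3}z+\frac{w_3w_4}{z^2}\Bigr).
\end{align*}
Thus $(u,h_u)$ does not depend on $z$, and $(v,h_v)$ does not depend on $t$. The coordinate directions of $z$ and $t$ therefore lie in the radical of the form $\xi^\top h_{uv}\eta$. On vectors with $\dot t=\dot z=0$, the stated formula holds with $\omega(y)=\alpha_1(\beta_1+\beta_2)+\alpha_2(\beta_1-\beta_2)$. This form has signature $(2,2)$, because \eqref{eq:y} is invertible, and so $h_{uv}$ has rank $2$. Expanding gives
\[
\omega(y)=-(y_1+y_2)^2-(y_3+y_4)^2+2y_2y_4-2y_1y_3.\qedhere
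\]
\end{proof}

\subsection{The lower bound}

Take $k$ copies $(u^j,v^j)$ of these variables, with last coordinates $t_j$ and $z_j$. On $X=[-1,1]^{6k}$, consider the polynomial
\[
p=\Theta\,\Theta'\,f,\qquad\text{where}\quad \Theta=\prod_{j=1}^kt_j,\quad\Theta'=\prod_{j=1}^kz_j,\quad f=\sum_{j=1}^kh(u^j,v^j).
\]
Let $S$ index the variables $u=(u^1,\dots,u^k)$.

\begin{theorem}\label{th:gap}
We have $\rho(S)\le2k+2$. If $r$ variables separate $S$ in a lifting of $p$ on $X$, then $r\ge3k-2$.
\end{theorem}

The proof lets the $t_j$ and $z_j$ tend to zero at independent rates. It then takes an initial subspace, as is customary in tropical geometry \cite{MS}.

\begin{proof}
The first statement follows from Lemma~\ref{lem:block} and the identity
\[
p_{uv}=\Theta\Theta'f_{uv}+\Theta_u(\Theta'f)_v^\top+\Theta f_u(\Theta'_v)^\top .
\]
For the second, append $\Theta$ and $\Theta'$ to the map of Lemma~\ref{lem:exchange}(a). We obtain a semialgebraic map $\sigma$, with values in $\R^{r+2}$, such that $f$ satisfies \eqref{eq:exchange} on the part of $X$ where all $t_j,z_j$ are positive.

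\textbf{A family of nonnegative subspaces.} Use \eqref{eq:w} in each block, and let $\tau=(t_1,z_1,\dots,t_k,z_k)$. The points $(w,\tau)\in(-\frac12,\frac12)^{4k}\times(0,1)^{2k}$ lie in the interior of $X$. On a dense open semialgebraic subset of these, $\sigma$ is smooth and the ranks of $d\sigma$ and $\partial\sigma/\partial\tau$ are locally constant. Fix $w^0$ such that the slice of this subset at $w=w^0$ is dense in $(0,1)^{2k}$. Partition the slice into finitely many open semialgebraic sets according to the two ranks.

Let $G$ be one of these sets, and let $c$ be the rank of $\partial\sigma/\partial\tau$ on it. For $\tau\in G$, let $I(\tau)\subset\R^{4k}$ be the projection of $\ker d\sigma(w^0,\tau)$ to the $w$-coordinates. Its dimension is
\begin{equation}\label{eq:m}
m=(6k-\rank d\sigma)-(2k-c)\ \ge\ 4k+c-(r+2).
\end{equation}
Let $\Delta(\tau)$ be the diagonal matrix with blocks $(t_jz_j)^{-1/2}\operatorname{diag}(t_jz_j,z_j,t_j,1)$, and let $W$ be the direct sum of $k$ copies of $\omega$. By Lemmas~\ref{lem:exchange}(b) and~\ref{lem:block},
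\begin{equation}\label{eq:nonneg}
W\ge0\quad\text{on }\Delta(\tau)I(\tau).
\end{equation}

We claim that the family $I(G)$ has dimension at most $c$. Let $F$ be the fiber of $\sigma$ through $(w^0,\tau)$. Near this point, the projection of $F$ to the $w$-coordinates has constant rank $m$, so its image is locally a submanifold. The tangent space of this submanifold at $w^0$ equals $I(\tilde\tau)$ for every nearby $(w^0,\tilde\tau)\in F$. These $\tilde\tau$ form a manifold of dimension $2k-c$, and the claim follows.

\textbf{An infinitesimal point.} Let $\mathcal R\supset\R$ be a real closed field, with its natural valuation $\nu$, that contains positive infinitesimals $t_1,z_1,\dots,t_k,z_k$ whose valuations are linearly independent over $\mathbb Q$. A field of iterated Puiseux series has this property. Call the resulting point $\tau^*$.

Elements with independent valuations are algebraically independent over $\R$, since distinct monomials in them have distinct valuations. Hence $\tau^*$ lies on no real hypersurface, and it belongs to the extension to $\mathcal R$ of one of the sets $G$. We fix this set, together with its numbers $c$ and $m$.

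By the Tarski--Seidenberg principle \cite[Ch.~5]{BCR}, $I^*=I(\tau^*)$ is an $m$-dimensional subspace of $\mathcal R^{4k}$, and \eqref{eq:nonneg} holds for it with $\Delta=\Delta(\tau^*)$. Since $\dim I(G)\le c$, the entries of its projector generate a field $\mathcal K$ of transcendence degree at most $c$ over $\R$. The $\mathbb Q$-span $\Gamma$ of $\nu(\mathcal K\setminus\{0\})$ therefore has dimension at most $c$. Call two coordinates $i,l$ \emph{equivalent} if $\nu(\Delta_{ll}/\Delta_{ii})\in\Gamma$.

Write a basis of $\Delta I^*$ as the rows of a matrix. Choose an $m\times m$ minor of largest absolute value, and change the basis so that the corresponding submatrix is the identity. By Cramer's rule, all entries now have absolute value at most $1$. The entry in column $l$ of the row with pivot $i$ lies in $(\Delta_{ll}/\Delta_{ii})\mathcal K$, because $I^*$ is defined over $\mathcal K$. This entry is thus infinitesimal or zero unless $i$ and $l$ are equivalent.

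Replace every entry by the real number infinitely close to it. The rows then span an $m$-dimensional subspace $I_0\subset\R^{4k}$ on which $W\ge0$, and each row is supported in one equivalence class.

\textbf{Counting eigenvalues.} Delete from $W$ all cross terms between inequivalent coordinates, and call the result $W'$. Then $W'(y)$ is the sum of the values of $W$ at the components of $y$ in the equivalence classes. These components lie in $I_0$ whenever $y$ does, so $W'\ge0$ on $I_0$.

The form $W'$ is a direct sum of $k$ forms $\omega_j$ on $\R^4$, and each has at least two negative eigenvalues. If the four coordinates of the block are equivalent, this holds because $\omega_j=\omega$. Otherwise it holds because $\omega_j$ is negative definite on the plane of two inequivalent coordinates.

Moreover, $\omega_j$ is negative definite unless two of its coordinates are equivalent. In that case $\Gamma$ contains a nonzero combination of $\nu(t_j)$ and $\nu(z_j)$. Such combinations for different $j$ are independent, so this happens for at most $\min\{c,k\}$ blocks. Hence
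\[
m\le2\min\{c,k\}\le c+k .
\]
Together with \eqref{eq:m}, this gives $r+2\ge3k$.
\end{proof}

\begin{remark}
The bound is almost attained, since the $3k$ variables $u$ separate $S$ in the original problem. By Lemma~\ref{lem:split}, $2k+2$ variables suffice on a small box around almost every point. The obstruction is therefore invisible at generic points.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Treewidth}

Let $\ltw(p)$ be the least treewidth of the correlative sparsity graph of a lifting of $p$ on $X$. Let $\rw(p)=\min_T\max_a\rho_a$. This is the rank-width \cite{OS} of the Hessian over the field $\R(x)$.

\begin{corollary}\label{cor:tw}
Every polynomial satisfies $\rw(p)-1\le\ltw(p)\le6\rw(p)+3$.
\end{corollary}

\begin{proof}
\textbf{Upper bound.} For an optimal tree, the bags in Theorem~\ref{th:upper} have at most $3(2\rw(p)+1)+1$ elements.

\textbf{Lower bound.} Take a tree decomposition of width $w$ for a lifting. Each term forms a clique and so lies in a bag. For each $i$, attach a new leaf labeled $i$, with bag $\{x_i\}$, to a bag containing $x_i$. Root the tree at an unlabeled node, and duplicate bags until every node has at most two children. Each edge splits the labels into sets $S$ and $S^c$. The unions of the bags on its two sides share at most $w+1$ variables, and these separate $S$. Theorem~\ref{th:lower} gives $\rho(S)\le w+1$. Deleting subtrees without labels and contracting nodes with one child, we obtain a tree $T$ with all $\rho_a\le w+1$.
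\end{proof}

\begin{remark}
All the ranks $\rho(S)$ can be read, with high probability, from the Hessian at one random point. For fixed $w$, the algorithm of \cite{OS} then tests in polynomial time whether $\rw(p)\le w$.
\end{remark}

\subsection{Low-rank polynomials}

Let $n\ge3r$, and let $A$ be an $r\times n$ matrix whose $r\times r$ minors are all nonzero. Consider
\[
p(x)=\sum_{l=1}^r\prod_{i=1}^n(1+A_{li}x_i).
\]
Off the diagonal, its Hessian at the origin is $A^\top A$. Hence $\rho(S)\ge r$ whenever $|S|,|S^c|\ge r$. Every binary tree has a node with $n/3\le|S_a|\le2n/3$, so Corollary~\ref{cor:tw} gives $\ltw(p)\ge r-1$.

The lifting of \cite{LRPOP} has treewidth $r+1$. In the worst case it is therefore optimal among all liftings up to an additive $2$. Since $p$ is also a tensor train of rank $r$, the treewidth $2r$ obtained in \cite{BHK} is optimal up to an asymptotic factor $2$.

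\subsection{Ordering of the variables}

The polynomial $\prod_{i<n}(1+x_ix_{i+1})$ has tensor train ranks $2$ in the natural ordering. It is observed in \cite{BHK} that these ranks grow when the odd variables are placed first. No other kind of state avoids growth with $n$. Indeed, the Hessian at the origin is the adjacency matrix of a path, and its block between odd and even indices has rank $\lfloor n/2\rfloor$. By Theorem~\ref{th:lower}, every lifting along this chain has a state of at least that dimension.

\section{Conclusion and perspectives}

The ranks of the Hessian blocks play for general liftings the role that the ranks of unfoldings play for tensor trains. They are the exact minimal state dimensions when they are constant on the box, and they are always correct up to a factor of about two. Unlike in the linear case, they are not always attained.

Two questions remain open. The first is the least constant $C$ such that states of dimension $C\rho+O(1)$ always suffice; we have shown that $3/2\le C\le2$. The second is the degree of the constraints needed to reach such dimensions. Our general construction uses a triangulation, and its practical value for the moment-SOS hierarchy depends on finding a version of low degree.

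\end{document}
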